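\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title[Improved versus classical simulated annealing]{On an exponential separation between improved and classical kinetic simulated annealing}
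\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Landscape modification lets the temperature of a Langevin dynamics depend on the current value of the target function $U$. We show that this can be exponentially more effective than letting it depend on time. For each $k\geq2$ and all large $d$ we construct a smooth $U$ on $\R^d$, with Hessian bounded by a polynomial in $d$, and start all methods from a standard Gaussian point. The improved annealing of Fang, Qian and Gong and the improved kinetic annealing of Choi, with fixed parameters that depend only on $d$, reach the level $\inf U+1$ in polynomial time with high probability. Classical overdamped and kinetic annealing stay above $\inf U+ad$ until time $e^{ad}$ with probability at least $1-e^{-ad}$, where $a>0$ is an absolute constant. This holds for every deterministic schedule with temperature in $[d^{-k},d^k]$ and friction in $[1,d^k]$, monotone or not, even if it is chosen with full knowledge of $U$. Exponentially wide ranges are also covered, at the price of an exponential bound on the Hessian. As a consequence, a temperature controller working in these ranges needs at least of order $d$ bits of feedback to succeed on this function before time $e^{ad}$.
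\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $U:\R^d\to\R$ be a function to be minimized, and put $U_{min}:=\inf U$. Classical simulated annealing (SA) is the diffusion
\begin{equation}\label{eq:SA}
dZ_t=-\nabla U(Z_t)\,dt+\sqrt{2\epsilon_t}\,dB_t,
\end{equation}
driven by a Brownian motion $B$ and a temperature schedule $(\epsilon_t)_{t\geq0}$. Its kinetic version (KSA) has a velocity $V_t$ and a friction $\gamma_t$:
\begin{equation}\label{eq:KSA}
dZ_t=V_t\,dt,\qquad dV_t=-\gamma_tV_t\,dt-\nabla U(Z_t)\,dt+\sqrt{2\gamma_t\epsilon_t}\,dB_t.
\end{equation}
The usual choices are $\gamma_t=1/\epsilon_t$ and a constant friction. Under standard growth conditions on $U$, both methods converge when $\epsilon_t=E/\ln t$ and $E$ exceeds the critical height of $U$, see \cite{CHS87,HKS89,M18,JM22}.

Fang, Qian and Gong \cite{FQG97} made the temperature a function of the energy. Fix $\epsilon>0$, a threshold $c>U_{min}$ and a bounded non-decreasing function $f$ with $f(0)=f'(0)=f''(0)=0$, and put
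\[
T(E):=\epsilon+f((E-c)_+).
\]
Their improved simulated annealing (ISA) is
\begin{equation}\label{eq:ISA}
dZ_t=-\nabla U(Z_t)\,dt+\sqrt{2T(U(Z_t))}\,dB_t.
\end{equation}
It is reversible for $e^{-H}$, where the modified landscape $H$ is given, up to a constant, by
\begin{equation}\label{eq:H}
H=g(U),\qquad g'=\frac{1+T'}{T}.
\end{equation}
Choi \cite{C20} ran the kinetic dynamics on $H$ and obtained the improved kinetic simulated annealing (IKSA)
\begin{equation}\label{eq:IKSA}
dZ_t=V_t\,dt,\qquad dV_t=-\frac1\epsilon V_t\,dt-\epsilon\nabla H(Z_t)\,dt+\sqrt2\,dB_t.
\end{equation}
In \cite{FQG97,C20} the base temperature $\epsilon$ is also sent to zero, and the gain is a smaller constant in the logarithmic schedule.

These results concern the limit $t\to\infty$ for a fixed $U$. They leave a basic question open. The process \eqref{eq:ISA} is just \eqref{eq:SA} with the particular temperatures $T(U(Z_t))$. Could a well-chosen schedule, perhaps with reheating and restarts, always do about as well? We prove that the answer is no, and that the loss can be exponential in the dimension.

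Several earlier results are related. Catoni \cite{Cat98} compares transformations of the energy with annealing on a fixed finite space, through their large-time convergence exponents. Choi \cite{C20b} shows that landscape modification can remove the exponential crossover time of the Curie--Weiss model, the competitor being the dynamics at the same fixed temperature. Engquist, Ren and Yang \cite{ERY22,ERY23} obtain algebraic rates in fixed dimension with state-dependent noise, and Gao, Xu and Zhou \cite{GXZ20} treat the choice of a state-dependent temperature as a control problem. On graphs, lower bounds for annealing under general schedules appear in \cite{SH88,CMRW23}, and Wegener \cite{W05} shows that a schedule can beat every constant temperature. To our knowledge, no superpolynomial advantage in the dimension over general schedules was known for ISA or IKSA.

The paper makes the following contributions.

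\begin{enumerate}
\item \textbf{A polynomial bound for ISA and IKSA on an explicit non-convex function.} This is Theorem \ref{thm:upper}. We use no Poincar\'e or log-Sobolev inequality. Instead, Proposition \ref{prop:hit} bounds hitting times of both dynamics in terms of one flow and the mass of a region around it.

\item \textbf{An exponential lower bound for SA and KSA on the same function.} Theorem \ref{thm:lower} covers all deterministic measurable schedules of temperature and friction in prescribed ranges. It excludes even an approximate minimization with error $ad$. The proof shows that annealing coincides, for an exponentially long time, with a process that is exactly symmetric under a number of sign changes proportional to $d$.

\item \textbf{A lower bound on feedback.} By Corollary \ref{cor:bits}, the failure persists for adaptive schedules in the same ranges that use less than a small multiple of $d$ bits of information on the trajectory.
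\end{enumerate}

Some of the ideas come from elsewhere. Our $f$ makes the law of $\ln U$ flat in a quadratic well, in the spirit of the multicanonical method \cite{BN92}. Its slope corresponds to the critical parameter found by Bena\"im and Miclo \cite{BM24}. The picture of annealing as a blind descent in a tree is due to Aldous and Vazirani \cite{AV94}, and gadgets that are opened by a sequence of temperatures are used in \cite{BDS20}.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm of a vector or a matrix, $r\wedge s$ for the minimum, $r_+$ for the positive part and $\star$ for convolution. The letter $C$ stands for a positive absolute constant that may change from line to line. It never depends on the constants $a$, $A$ and $A_0$ introduced below. The dimension $d$ is always larger than a suitable absolute constant.

Fix an even smooth probability density $\varphi$ supported in $[-1,1]$, and put $\varphi_w(r):=w^{-1}\varphi(r/w)$. Fix also a smooth step $S:\R\to[0,1]$ such that $S(r)=0$ exactly when $r\leq0$, $S(r)+S(1-r)=1$ and $0\leq S'\leq2$.

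\subsection{Overview of the main results}

The target function $U=U_{d,\theta}$ is defined in Section \ref{subsec:U}. It depends on a parameter $\theta\in(0,d^{-2}]$, which fixes the range of the competing schedules. It is smooth, and for an absolute constant $A$,
\begin{equation}\label{eq:regular}
\sup_z\Big|\nabla U(z)-\frac z{16}\Big|\leq Cd^{3/2},\qquad \sup_z|\nabla^2U(z)|\leq\theta^{-A},\qquad |U_{min}|\leq d^{-2}.
\end{equation}
In particular, it satisfies the conditions on the potential in \cite[Assumption 1.1]{C20}.

\begin{assumption}\label{assump}
\begin{enumerate}
\item In all four methods $Z_0$ has law $N(0,I_d)$. The initial velocity is independent of $Z_0$. Its law is $N(0,\epsilon I_d)$ for IKSA, and $N(0,\epsilon'I_d)$ with any $\epsilon'\in[0,1]$ for KSA.

\item For ISA and IKSA, let $\kappa:=2/(d-2)$ and let $\tau$ be the convolution of $\varphi_{1/400}$ with $E\mapsto\min\{\max\{E,1/200\},2d\}$. We take $T=\kappa\tau$, that is,
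\[
c=\frac1{400},\qquad \epsilon=\frac{\kappa}{200},\qquad f(s)=\kappa\tau(c+s)-\epsilon.
\]

\item For SA and KSA the schedule is \emph{admissible}: it is deterministic and measurable, and
\[
\theta\leq\epsilon_t\leq1/\theta,\qquad 1\leq\gamma_t\leq1/\theta\qquad\text{for all }t\geq0.
\]
\end{enumerate}
\end{assumption}

The function $f$ is smooth, non-decreasing, flat at $0$ and eventually constant, as required in \cite{C20}. An admissible schedule may depend on $U$ in any way and may oscillate arbitrarily fast. The friction $\gamma_t=1/\epsilon_t$ is admissible when $\theta\leq\epsilon_t\leq1$. The temperatures $T(U)\in[\epsilon,5]$ used by ISA lie in the admissible range.

\begin{theorem}[ISA and IKSA succeed in polynomial time]\label{thm:upper}
There is an absolute constant $A$ such that, for all large $d$ and all $\theta\in(0,d^{-2}]$, both ISA and IKSA on $U=U_{d,\theta}$ satisfy, under Assumption \ref{assump},
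\[
\PP\Big(\min_{t\leq d^A}U(Z_t)>U_{min}+1\Big)\leq\frac1d.
\]
\end{theorem}

\begin{theorem}[SA and KSA need exponential time]\label{thm:lower}
There is an absolute constant $a>0$ such that, for all large $d$, all $\theta\in[e^{-ad},d^{-2}]$ and every admissible schedule, both SA and KSA on $U=U_{d,\theta}$ satisfy, under Assumption \ref{assump},
\[
\PP\Big(\min_{t\leq e^{ad}}U(Z_t)\leq U_{min}+ad\Big)\leq e^{-ad}.
\]
\end{theorem}

With $\theta=d^{-k}$ the Hessian is polynomially bounded. With $\theta=e^{-ad}$ the admissible ranges are exponentially wide. The time in Theorem \ref{thm:upper} is the same in both cases. By conditioning and a union bound, Theorem \ref{thm:lower} also rules out schedules drawn independently of the initial condition and the noise, and up to $e^{ad/2}$ restarts. It rules out limited adaptation as well.

\begin{corollary}[Feedback is necessary]\label{cor:bits}
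In the setting of Theorem \ref{thm:lower}, let the schedule be chosen adaptively, as a progressively measurable process. Suppose that on $[0,e^{ad}]$ it almost surely belongs to a fixed family of at most $2^K$ admissible schedules. Then the probability in Theorem \ref{thm:lower} is at most $2^Ke^{-ad}$.
\end{corollary}

\begin{rk}
These results are a worst-case separation in continuous time. The function $U$ is built for the purpose and the constants are very poor. The slope $\kappa$ is matched to the dimension, and $c$ is a fixed number close to $U_{min}$. We do not analyze the version of \cite{C20} in which $c$ follows the running minimum, nor schedules that leave the admissible ranges.
\end{rk}

\subsection{The target function}\label{subsec:U}

Let $a_0\in(0,1/8]$ and $A_0\geq5$ be absolute constants, to be fixed after Lemma \ref{lem:bad} and in Lemma \ref{lem:ridge} respectively. Write $d=1+m+2n$, where $m,n$ are integers and $|m-a_0d|\leq1$, so that $n\geq d/3$. We use the rescaled variable
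\[
\xi=z/\sqrt n=(u,x,y,\bar y)\in\R\times\R^m\times\R^n\times\R^n
\]
and the numbers
\[
\ell:=\frac1{20},\qquad \eta:=\frac{\ell}{40},\qquad \rho:=10^{-9},\qquad b:=\frac{\rho^2}4,\qquad w:=\theta^{A_0}.
\]
Let $q_k:=(k+\frac12)\ell$ for $0\leq k\leq m$, and let $\delta(u)$ be the distance from $u$ to $\{q_0,\dots,q_m\}$. Put
\[
\alpha(r):=\frac\ell2\,S\big(4(r-8\rho)\big),\qquad \beta_i(u):=\eta\,S\Big(\frac{4(u-i\ell)}\ell+\frac12\Big),\quad 1\leq i\leq m.
\]
Thus $\alpha(r)=0$ exactly when $r\leq8\rho$, $\alpha(r)\leq\ell/4$ for $r\leq1/8$, and $\alpha(r)=\ell/2$ for $r\geq1/2$. The function $\beta_i$ rises from $0$ to $\eta$ on the interval $|u-i\ell|\leq\ell/8$. Define the penalty
\begin{equation}\label{eq:P}
P(x,\bar y):=b\,S\Big(2-\frac{|\bar y|}{32\rho}\Big)\Big(1-\prod_{i=1}^mS\Big(\frac32+\frac{2x_i}\eta\Big)\Big)+b\,S\Big(2-\frac{|\bar y|}\rho\Big)S\Big(\frac32-\frac{2x_m}\eta\Big).
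\end{equation}
Finally, let $W:=\varphi_w\star(\delta^2/2)$, $\psi:=\varphi_w\star(\delta\wedge\ell)$ and $\phi:=\varphi_w\star(|\cdot|\wedge2\eta)$. We set $U(z):=\frac n{16}\,\cU(z/\sqrt n)$, where
\begin{equation}\label{eq:U}
\begin{split}
\cU(\xi):={}&\frac{|y|^2+|\bar y|^2}2+W(u)-\alpha(|y|)\psi(u)+\frac{\alpha(|y|)^2}2\\
&+\sum_{i=1}^m\Big(\frac{x_i^2}2-\beta_i(u)\phi(x_i)+\frac{\beta_i(u)^2}2\Big)+P(x,\bar y).
\end{split}
\end{equation}

This is a smoothed and truncated form of $Q+P$, where
\[
Q(\xi):=\frac12\Big(\big(\delta(u)-\alpha(|y|)\big)^2+\sum_{i=1}^m\big(|x_i|-\beta_i(u)\big)^2+|y|^2+|\bar y|^2\Big).
\]
The convolutions change $U$ by at most $Cd^2w\leq d^{-2}$, and the truncations can only increase it. Hence
\begin{align}
U&\geq\tfrac n{16}(Q+P)-d^{-2}&&\text{everywhere},\label{eq:Ulow}\\
U&\leq\tfrac n{16}(Q+P)+d^{-2}&&\text{if }\delta(u)\leq\ell\text{ and }\max_i|x_i|\leq2\eta.\label{eq:Uup}
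\end{align}
The function $Q+P$ vanishes at $u=q_m$, $x=(\eta,\dots,\eta)$, $y=\bar y=0$. The first coordinate of $\xi-\nabla\cU(\xi)$ is bounded by $Cd$ and the others by $C$, uniformly in $w$. The second derivatives of $\cU$ are bounded by $C/w$. This proves \eqref{eq:regular}.

Here is the idea. The radii $|y|$ and $|\bar y|$ are two thermometers, since in high dimension they are almost determined by the past temperatures. The coordinate $u$ is a clock. It sits at a multiple of $\ell$ when $y$ is hot and at a point $q_k$ when $y$ is very cold, so it advances through alternate heating and cooling. When it passes $i\ell$, the well of $x_i$ splits and $x_i$ must choose a sign.

Only $P$ distinguishes the two signs, and only when $\bar y$ is cold. Under an admissible schedule, by the time $\bar y$ is cold each $x_i$ has settled where $P$ is flat in $x$. So the force on $x$ never reveals the correct signs. The \emph{value} of $U$ does reveal them. After a wrong choice, the penalty keeps $T(U)$ too high for the clock to pass $q_i$, and the improved dynamics goes back and chooses again.

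\subsection{Organization of the paper}

Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Section \ref{sec:lower} proves Theorem \ref{thm:lower} and Corollary \ref{cor:bits}. The two sections can be read independently.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We first prove a general hitting estimate. It requires a cut-off function and a flow, which we construct in Sections \ref{subsec:cut} and \ref{subsec:flow}.

\subsection{A hitting estimate for ISA and IKSA}

The next result is a localized form of Thomson's principle \cite[Chapter 2]{LP16}. In the kinetic case we test the equation against a function that is linear in the velocity, a device familiar from hypocoercivity \cite{DMS15,AAMN24}.

\begin{proposition}\label{prop:hit}
Let $U$ be smooth, with bounded Hessian and quadratic growth. Let $T$ be smooth and eventually constant, with $\epsilon\leq1$, and let $\mu$ be any positive multiple of $e^{-H}$. Suppose that we are given an open set $O$ and the following objects.
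\begin{enumerate}
\item A vector field $J$ and functions $\nu_0,\nu_1\geq0$, all smooth and compactly supported, such that $\nu_1$ is supported in $O$ and
\[
\dv J=\nu_0-\nu_1,\qquad |J/\mu|+|\nabla(J/\mu)|+\nu_1/\mu\leq M.
\]
\item A smooth $\chi:\R^d\to[0,1]$, with bounded first and second derivatives, equal to $1$ on the supports of $J$ and $\nu_1$.
\end{enumerate}
Put $\mu(\chi):=\int\chi\,d\mu$ and $l(\chi):=\int\big((1+|\nabla U|)|\nabla\chi|+T(U)|\Delta\chi|\big)\,d\mu$. Then for ISA, and for IKSA with $V_0\sim N(0,\epsilon I_d)$, we have for all $t\geq1$
\[
\int\PP_z\big(Z_s\notin O\text{ for all }s\leq t\big)\,\nu_0(z)\,dz\leq\frac{10M}\epsilon\sqrt{\mu(\chi)\Big(\frac{\mu(\chi)}t+l(\chi)\Big)}.
\]
\end{proposition}

\begin{proof}
Put $\lambda:=1/t$ and $I:=\lambda\mu(\chi)+l(\chi)$. Choose a smooth $k:\R^d\to[0,1]$, supported in $O$ and equal to $1$ on the support of $\nu_1$. Let $\mathbf t$ be an independent exponential time of rate $\lambda$, and define a function of the initial state by
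\[
\Psi:=\E\exp\Big(-\int_0^{\mathbf t}k(Z_s)\,ds\Big)\in[0,1].
\]
Since $\PP(\mathbf t\leq t)\geq1/2$, the probability of avoiding $O$ up to time $t$ is at most $2\Psi$. If $L$ is the generator, the Feynman--Kac formula gives
\begin{equation}\label{eq:FK}
L\Psi=(\lambda+k)\Psi-\lambda
\end{equation}
in the sense of distributions. By H\"ormander's theorem, $\Psi$ is smooth.

Consider IKSA, and let $\pi:=\mu\otimes N(0,\epsilon I_d)$. The generator and its adjoint in $L^2(\pi)$ are
\[
L=v\cdot\nabla_z-\Big(\frac v\epsilon+\epsilon\nabla H\Big)\cdot\nabla_v+\Delta_v,\qquad
L^*=-v\cdot\nabla_z-\Big(\frac v\epsilon-\epsilon\nabla H\Big)\cdot\nabla_v+\Delta_v.
\]
By \eqref{eq:FK}, $|\nabla_v\Psi|^2+k\Psi^2\leq\lambda+\frac12L(\Psi^2)$. Multiply by $\chi$ and integrate. Since $L^*\chi=-v\cdot\nabla\chi$, we get
\begin{equation}\label{eq:energy}
\int\chi\,\big(|\nabla_v\Psi|^2+k\Psi^2\big)\,d\pi\leq I.
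\end{equation}
To justify the integration by parts, insert a cut-off at radius $R$ and let $R\to\infty$. The additional terms vanish because $\Psi$ is bounded, the drift grows linearly and $\pi$ is finite.

Next let $K:=J/\mu$. Since $\dv J=\mu\,(\dv K-\nabla H\cdot K)$,
\[
L^*(v\cdot K)=-\sum_{i,j}(v_iv_j-\epsilon\delta_{ij})\,\partial_iK_j-\frac{v\cdot K}\epsilon-\epsilon\,\frac{\dv J}\mu.
\]
Test \eqref{eq:FK} against $v\cdot K$ and use Gaussian integration by parts in $v$. Writing $\bar\Psi(z)$ for the mean of $\Psi(z,\cdot)$ under $N(0,\epsilon I_d)$, we obtain
\[
\int\bar\Psi\,\dv J\,dz=-\int\Big(\sum_{i,j}\partial_{v_i}\Psi\;v_j\,\partial_iK_j+\Big(\frac1\epsilon+\lambda+k\Big)\nabla_v\Psi\cdot K\Big)\,d\pi.
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality, the right-hand side is at most $(4M/\epsilon)\sqrt{\mu(\chi)I}$. In the same way,
\[
\int\bar\Psi\,\nu_1\,dz\leq M\int\chi k\Psi\,d\pi\leq M\sqrt{\mu(\chi)I}.
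\]
Adding the two bounds gives $\int\bar\Psi\,\nu_0\,dz\leq(5M/\epsilon)\sqrt{\mu(\chi)I}$, as required.

For ISA, $L=T(U)\Delta-\nabla U\cdot\nabla$ is symmetric in $L^2(\mu)$. The argument for \eqref{eq:energy} gives $\int\chi\,(\epsilon|\nabla\Psi|^2+k\Psi^2)\,d\mu\leq I$. Hence
\[
\int\Psi\,\dv J\,dz=-\int\nabla\Psi\cdot K\,d\mu\leq M\sqrt{\mu(\chi)I/\epsilon},
\]
and we conclude as before.
\end{proof}

\subsection{Comparison with a quadratic well}

We return to $U=U_{d,\theta}$ and Assumption \ref{assump}. Functions and measures are regarded interchangeably in the variables $z$ and $\xi$, which changes derivatives only by powers of $\sqrt n$. Normalize $g$ by
\[
g(E):=\int_1^E\frac{dr}{T(r)}+\ln\frac{T(E)}\kappa,\qquad\text{so that}\qquad \frac15\leq g'\leq Cd.
\]
An error $d^{-2}$ in the energy therefore changes $e^{-g}$ by a factor of at most $2$.

For $\zeta\in\R^d$ put $E(\zeta):=n|\zeta|^2/32$. Define
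\[
\mu_0(d\zeta):=\Omega\,e^{-g(E(\zeta))}\,d\zeta,\qquad \mu(d\xi):=\Omega\,e^{-g(U)}\,d\xi,
\]
where the constant $\Omega$ is such that the image of $\mu_0$ under $E$ has density $j(E):=E^{d/2-1}e^{-g(E)}$ on $(0,\infty)$.

\begin{lemma}\label{lem:j}
We have $j(E)=1/E$ on $[1/100,d]$, and $j(E)\leq200\,e^{-(E-4d)_+/10}$ for all $E>0$.
\end{lemma}

\begin{proof}
Since $d/2-1=1/\kappa$,
\[
j(E)=\frac1{\tau(E)}\exp\Big(\frac1\kappa\int_1^E\Big(\frac1r-\frac1{\tau(r)}\Big)dr\Big).
\]
We have $\tau\geq1/200$, $\tau(r)\geq r$ for $r\leq d$, and $\tau(r)\leq r$ for $r\geq1/100$. So the exponent vanishes on $[1/100,d]$ and is never positive. For $r\geq4d$ the integrand is at most $-1/(4d)$, and $4\kappa d\leq10$.
\end{proof}

Write $\zeta=(\zeta_0,\zeta_1,\dots,\zeta_m,y,\bar y)$. For $0\leq k\leq m$, $e\in\{\pm1\}$ and $s\in\{\pm1\}^m$, define the \emph{chart} $\Phi_{k,e,s}(\zeta):=(u,x,y,\bar y)$ by
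\[
u:=\zeta_0+q_k+e\,\alpha(|y|),\qquad x_i:=\zeta_i+s_i\beta_i(u).
\]
Each chart is a triangular diffeomorphism that preserves volume. It is $C$-Lipschitz, because at most one $\beta_i'(u)$ is non-zero. We use charts in two ways.

First, we assign a chart to every point $\xi$. Take $q_k$ nearest to $u$ and $e=\sign(u-q_k)$. Take $s_i=\sign x_i$ if $\beta_i(u)>0$, and $s_i=1$ otherwise. Ties are broken in any fixed way. The preimage $\zeta$ of $\xi$ in this chart satisfies $|\zeta_0|=|\delta(u)-\alpha(|y|)|$ and $|\zeta_i|=\big||x_i|-\beta_i(u)\big|$. By \eqref{eq:Ulow},
\begin{equation}\label{eq:muup}
e^{-g(U)}\leq2\,e^{-nP/80}\,e^{-g(E(\zeta))}.
\end{equation}

Second, take any chart, and any $\zeta$ with $\max_{0\leq i\leq m}|\zeta_i|\leq\eta/8$. The function $\delta$ is $1$-Lipschitz and $\delta(q_k\pm\alpha)=\alpha$ for $0\leq\alpha\leq\ell/2$. So the image of $\zeta$ satisfies $Q\leq|\zeta|^2/2$ and the conditions in \eqref{eq:Uup}. If $P$ vanishes at this image, then
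\begin{equation}\label{eq:mulow}
U\leq E(\zeta)+d^{-2},\qquad e^{-g(U)}\geq\tfrac12\,e^{-g(E(\zeta))}.
\end{equation}

\subsection{The cut-off function}\label{subsec:cut}

Let $e_0:=\alpha(16\rho)/2$, an absolute constant in $(0,\eta/8]$. Let $\cB$ be the set of points $\xi$ that satisfy, in their assigned chart, at least one of
\[
\max_{0\leq i\leq m}|\zeta_i|\geq e_0,\qquad |\bar y|\geq2|y|,\qquad P\geq b.
\]

\begin{lemma}\label{lem:bad}
There is an absolute constant $C_1\geq4$, independent of $a_0$, such that
\[
\int_\cB(1+|z|)\,d\mu\leq2^me^{-d/C_1}.
\]
\end{lemma}

\begin{proof}
There are $2(m+1)2^m$ charts. In each of them we apply \eqref{eq:muup} and the bound $1+|z|\leq d^C(1+E(\zeta))$. By Lemma \ref{lem:j}, the region $E>5d$ contributes at most $d^Ce^{-d/10}$, and $\mu_0$ has total mass at most $Cd$.

In the region $E\leq5d$ we have $|\zeta|\leq C$. By concentration on the sphere, each of the first two conditions holds on a fraction at most $e^{-d/C}$ of every sphere $\{|\zeta|=r\}$ in this region. Since $\mu_0$ is radial, these sets contribute at most $d^Ce^{-d/C}$. Under the third condition, \eqref{eq:muup} gains the factor $e^{-nb/80}$.
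\end{proof}

We now fix $a_0:=1/(2C_1)$, so that the bound in Lemma \ref{lem:bad} is at most $e^{-d/C}$. Define
\[
\chi:=\prod_{i=1}^m\Big(1-S\Big(-6-\frac{8x_i}\eta\Big)\,S\Big(\frac{u-q_i+e_0}{2e_0}\Big)\Big).
\]
This function vanishes when the clock has passed $q_i$ with $x_i$ in the wrong well. It equals $1$ when $\min_ix_i\geq-3\eta/4$.

\begin{lemma}\label{lem:chi}
We have $\mu(\chi)\leq d^C$ and $l(\chi)\leq e^{-d/C}$.
\end{lemma}

\begin{proof}
Fix $\xi\notin\cB$ and consider the $i$-th factor of $\chi$. If $u<q_i-e_0$, it equals $1$ near $\xi$. Otherwise $\beta_i(u)=\eta$, and $|\zeta_i|<\eta/8$ forces $|x_i|>7\eta/8$. If $x_i>7\eta/8$, the factor again equals $1$ near $\xi$.

Suppose that $u\geq q_i-e_0$ and $x_i<-7\eta/8$. We claim that $u>q_i+e_0$. If not, then $\delta(u)\leq e_0$, and there are three cases. If $|y|\geq16\rho$, then $\alpha(|y|)\geq2e_0$ and $|\zeta_0|\geq e_0$. If $|\bar y|\leq32\rho$, then $P\geq b$. In the remaining case $|\bar y|\geq2|y|$. Each case contradicts $\xi\notin\cB$. This proves the claim, and so the factor vanishes near $\xi$.

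Thus the derivatives of $\chi$ vanish outside $\cB$. Those of order one and two are bounded by $d^C$, so the bound on $l(\chi)$ follows from \eqref{eq:regular} and Lemma \ref{lem:bad}.

If moreover $\chi(\xi)>0$, we have shown that $x_i>0$ whenever $u\geq q_i-e_0$. At most one index $i$ has both $\beta_i(u)>0$ and $u<q_i-e_0$. So at most one $s_i$ is negative in the chart of $\xi$. There are $2(m+1)^2$ such charts, and each contributes at most $Cd$ to $\mu(\chi)$ by \eqref{eq:muup}. The set $\cB$ contributes at most $1$.
\end{proof}

\subsection{The flow}\label{subsec:flow}

\begin{lemma}\label{lem:flow}
There are $J,\nu_0,\nu_1$ that satisfy the hypotheses of Proposition \ref{prop:hit} with the above $\mu$ and $\chi$, with $O=\{U<1/2\}$ and with $M=d^C$. Moreover, $\nu_0$ is within $d^{-3}$ of the standard Gaussian density in $L^1(dz)$.
\end{lemma}

\begin{proof}
Let $\zeta\sim N(0,I_d/n)$. The event
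\[
\mathcal G:=\Big\{\max_{0\leq i\leq m}|\zeta_i|\leq\frac\eta8,\quad |y|,|\bar y|\in\Big[\frac12,2\Big],\quad n|\zeta|^2\in\Big[\frac d4,4d\Big]\Big\}
\]
has probability at least $1-e^{-d/C}$. On $\mathcal G$ we define a path with $2m+1$ legs, using the charts $\Phi_{k,\pm}$ in which every $s_i$ equals $1$. For $k=0,\dots,m-1$ in turn, follow $\Phi_{k,-}(r\zeta)$ as $r$ decreases from $1$ to $4\rho$, and then $\Phi_{k,+}(r\zeta)$ as $r$ increases back to $1$. Finally, follow $\Phi_{m,-}(r\zeta)$ as $r$ decreases from $1$ to $\sqrt{2/d}$.

The legs join up, because $\alpha(4\rho|y|)=0$, $\alpha(|y|)=\ell/2$ and $q_k+\ell/2=q_{k+1}-\ell/2$. The path starts at $\zeta$ itself, since there $u=\zeta_0$ and every $\beta_i(u)$ vanishes.

Along the path $x_i\geq-\eta/8$ for all $i$, so the first term of \eqref{eq:P} vanishes. The second term vanishes for $r\geq4\rho$, because then $r|\bar y|\geq2\rho$. For $r<4\rho$ we are on the last leg, with $\beta_m(u)=\eta$ and $x_m\geq7\eta/8$, so it vanishes again. Hence \eqref{eq:mulow} holds along the path. Moreover $E(r\zeta)\in[1/64,d/8]$ throughout, and $E(r\zeta)\leq1/4$ at the end point.

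For fixed $r$, the vector $r\zeta$ has a radial law, and $E(r\zeta)$ has a Gamma law of shape $d/2$. By Stirling's formula, any such Gamma density is at most $\sqrt d/E$. By Lemma \ref{lem:j}, the law of $r\zeta$ restricted to $\mathcal G$ is therefore at most $\sqrt d\,\mu_0$. Charts preserve volume, so by \eqref{eq:mulow} the law of each point of the path, restricted to $\mathcal G$, is at most $2\sqrt d\,\mu$.

Write the path in the variable $z$ as $(\Gamma_t)_{t\leq t_1}$, with $|dr/dt|=1$. Then $t_1\leq2m+1$ and $|\dot\Gamma_t|\leq C\sqrt d$. Let $\tilde\nu_0$ and $\tilde\nu_1$ be the laws of its end points restricted to $\mathcal G$, and define a vector measure by
\[
\tilde J(dz):=\E\Big[\mathbf 1_{\mathcal G}\int_0^{t_1}\dot\Gamma_t\,\mathbf 1\{\Gamma_t\in dz\}\,dt\Big].
\]
The chain rule gives $\dv\tilde J=\tilde\nu_0-\tilde\nu_1$, and we have shown that $|\tilde J|+\tilde\nu_1\leq d^C\mu$.

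Let $J,\nu_0,\nu_1$ be the convolutions of $\tilde J,\tilde\nu_0,\tilde\nu_1$ with the product kernel $\varphi_{d^{-5}}^{\otimes d}$. This kernel is supported in the ball of radius $d^{-4}$, and its gradient has $L^1$ norm at most $d^C$. The paths stay in $\{|z|\leq Cd^{3/2}\}$, where $|\nabla U|+|\nabla H|\leq d^3$. So $\mu$ varies by a factor of at most $2$ on the balls involved, and the required bound holds with $M=d^C$. The support of $\nu_1$ lies in $\{U<1/2\}$. On the supports of $J$ and $\nu_1$ we have $\min_ix_i\geq-\eta/4$, hence $\chi=1$.

Finally, translating a standard Gaussian density by $h$ changes it by at most $|h|$ in $L^1$. So $\nu_0$ is within $d^{-4}+\PP(\mathcal G^c)\leq d^{-3}$ of that density.
\end{proof}

\subsection{Wrapping up the proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:regular}, $U\leq U_{min}+1$ on $O$. Proposition \ref{prop:hit} and Lemmas \ref{lem:chi} and \ref{lem:flow} give, for $t\geq1$,
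\[
\PP\Big(\min_{s\leq t}U(Z_s)>U_{min}+1\Big)\leq d^{-3}+d^C\big(t^{-1}+e^{-d/C}\big)^{1/2}.
\]
This is at most $1/d$ for $t=d^A$ with $A$ large enough.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Fix an admissible schedule and put $t_*:=e^{ad}$. We call an event \emph{negligible} if its probability is at most $(t_*/\theta)^Ce^{-d/C}$. A union of at most $(t_*/\theta)^C$ negligible events is negligible. We recall that $d\leq1/\theta$.

\subsection{Rescaling and the linear dynamics}

Put $\xi_t:=Z_{16t}/\sqrt n$ for SA and $\xi_t:=Z_{4t}/\sqrt n$ for KSA. It is enough to study $\xi_t$ for $t\leq t_*$. In both cases the equation, understood in integrated form, is
\begin{equation}\label{eq:xi}
\cD\xi=F(\xi)+\dot N,\qquad F(\xi):=\xi-\nabla\cU(\xi),\qquad dN_t=\frac{\varsigma_t}{\sqrt n}\,dB_t.
\end{equation}
Here $B$ is a new Brownian motion, $\varsigma_t$ is deterministic with $\theta\leq\varsigma_t^2\leq128/\theta^2$, and
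\[
\cD=\partial_t+1\quad\text{for SA},\qquad \cD=\partial_t^2+\tilde\gamma_t\partial_t+1\quad\text{for KSA},
\]
with $\tilde\gamma_t:=4\gamma_{4t}\in[4,4/\theta]$.

Let $\xi^0=(u^0,x^0,y^0,\bar y^0)$ solve $\cD\xi^0=\dot N$ with the same initial data. Its coordinates are independent centred Gaussian processes. We write their common variance as $\sigma_t^2/n$. The function $\sigma$ is deterministic and continuous, and $\sigma_0=1$. If $G$ is the Green function of $\cD$, then any solution of $\cD\xi=F_t+\dot N$ with these initial data satisfies
\begin{equation}\label{eq:duhamel}
\xi_t=\xi_t^0+\int_0^tG(t,s)F_s\,ds.
\end{equation}

\begin{lemma}\label{lem:linear}
The following hold for both SA and KSA.
\begin{enumerate}
\item For $s\leq t$ we have $0\leq G(t,s)\leq\min\{1,2e^{-\theta(t-s)/4}\}$. Moreover $\int_0^tG(t,s)\,ds\leq1$.
\item If $0\leq t-s\leq1/2$, then $\sigma_s\leq4\sigma_t$.
\item If $0<r\leq1$ and $\sigma_t\leq r/20$, there is $t'<t$ such that $\sigma\leq r$ on $[t',t]$ and $\int_{t'}^tG(t,s)\,ds\geq9/10$.
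\end{enumerate}
\end{lemma}

\begin{proof}
Put $h(t,s):=1-\int_s^tG(t,r)\,dr$. We prove (1) together with
\begin{equation}\label{eq:slow}
\sigma_t\geq\tfrac12h(t,s)\,\sigma_s,\qquad s\leq t.
\end{equation}
Then (2) follows from $h(t,s)\geq1-(t-s)$. For (3), take for $t'$ the last time before $t$ at which $\sigma=r$.

For SA we have $G(t,s)=h(t,s)=e^{-(t-s)}$, and both claims are immediate. For KSA, let $\xi$ be a scalar solution of $\cD\xi=F$ and put $p:=\xi+\dot\xi$. Then
\begin{equation}\label{eq:coop}
\dot\xi=-\xi+p,\qquad \dot p=(\tilde\gamma-2)\xi-(\tilde\gamma-1)p+F.
\end{equation}
The off-diagonal coefficients are non-negative, so the propagator from time $s$ to time $t$ has non-negative entries. Its first row has the form $(G_1(t,s),G(t,s))$. The constant $(1,1)$ solves \eqref{eq:coop} with $F=1$, which gives $G_1+G=h$. Hence $0\leq G\leq h\leq1$. With $\lambda=\theta/4$ we have $\lambda\tilde\gamma\leq1$, so $e^{-\lambda t}(1,1-\lambda)$ is a supersolution for $F=0$. Therefore every entry of the propagator is at most $2e^{-\lambda(t-s)}$. This proves (1).

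For $F=0$ we compute
\[
\frac d{dt}\Big(p-\frac\xi2\Big)=\Big(\frac{\tilde\gamma}2-\frac54\Big)\xi-\Big(\tilde\gamma-\frac12\Big)\Big(p-\frac\xi2\Big).
\]
So the cone $\{p\geq\xi/2\geq0\}$ is invariant, and a solution in it satisfies $\xi_t=G_1\xi_s+Gp_s\geq\frac12h(t,s)\xi_s$. The functions $h(\cdot,0)$ and $G(\cdot,r)$ are such solutions, started from $(1,1)$ and $(0,1)$. Since
\begin{equation}\label{eq:sigma}
\sigma_t^2=h(t,0)^2+16\epsilon'G(t,0)^2+\int_0^tG(t,r)^2\varsigma_r^2\,dr,
\end{equation}
we obtain \eqref{eq:slow}.
\end{proof}

\subsection{Reduction to a time grid}

\begin{lemma}\label{lem:crude}
Outside a negligible event, every solution of $\cD\xi=F_t+\dot N$ with the given initial data and $|F_t|\leq d^2$ satisfies, on $[0,t_*+1]$,
\[
|\xi_t|\leq\theta^{-C},\qquad |\xi_t-\xi_s|\leq\theta^{-C}|t-s|^{1/3}\quad\text{for }|t-s|\leq1.
\]
For KSA it also satisfies $|\dot\xi_t|\leq\theta^{-C}$.
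\end{lemma}

\begin{proof}
Each coordinate of $N$ is $12/(\theta\sqrt n)$ times a Brownian motion run with a $1$-Lipschitz clock. The $\frac13$-H\"older seminorm of Brownian motion on $[0,2]$ has Gaussian tails. So, outside a negligible event, each coordinate of $N$ has seminorm at most $12/\theta$ on every interval $[j,j+2]$ with integer $j\leq t_*+1$. We may also assume that each coordinate of the initial data is at most $1$ in absolute value.

Write the equation as a first order system, using \eqref{eq:coop} for KSA. Its coefficients are bounded by $C/\theta$ and its propagator by $Ce^{-\theta(t-s)/4}$. In the variation of constants formula, integrate the $dN$ term by parts on each unit interval and sum the resulting geometric series. This bounds the state by $\theta^{-C}$. The H\"older estimate then follows from the equation.
\end{proof}

We fix a grid in $[0,t_*]$ that contains $0$ and has mesh $\theta^{C}\leq1/2$, and write $[t]$ for the last grid time not exceeding $t$. We take the mesh so small that the solutions in Lemma \ref{lem:crude} satisfy
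\begin{equation}\label{eq:mesh}
|\xi_t-\xi_{[t]}|\leq\rho.
\end{equation}
By Gaussian concentration, outside a negligible event we have at every grid time $s$
\begin{equation}\label{eq:gauss}
|y^0_s|\leq2\sigma_s,\qquad |\bar y^0_s|\geq\sigma_s/2,\qquad \max_i|x^0_{i,s}|\leq\rho\,\sigma_s.
\end{equation}

\subsection{Repulsion from a ridge}

The next lemma says that a coordinate cannot linger on a sharp ridge of the potential. It rests on a form of Tanaka's formula that is also valid for the kinetic dynamics.

\begin{lemma}\label{lem:ridge}
The following holds if $A_0$ is large enough. Let $X$ be one coordinate of an adapted solution as in Lemma \ref{lem:crude}, and let $F_s$ be the corresponding coordinate of the force. Let $p\in\R$, and let $k_s\leq1$ be a bounded measurable process such that
\[
|F_s-p|\leq1\ \text{ if }|X_s-p|<w,\qquad \sign(X_s-p)\,(F_s-p)\geq k_s\ \text{ if }|X_s-p|\geq w.
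\]
Then for each $t\leq t_*$ with $\sigma_t\leq1$, outside a negligible event,
\[
|X_t-p|\geq\int_0^tG(t,s)\,k_s\,ds-\rho.
\]
\end{lemma}

\begin{proof}
In this proof $N$ denotes the coordinate of the noise that drives $X$. Let $\omega_w(r):=|r|$ for $|r|\geq w$ and $\omega_w(r):=(r^2+w^2)/(2w)$ otherwise. This function is convex and $C^1$, with $|\omega_w'|\leq1$, $\omega_w''=w^{-1}\mathbf 1_{(-w,w)}$ and $\omega_w(r)\geq r\omega_w'(r)$. Put $R_s:=\omega_w(X_s-p)$. By It\^o's formula,
\[
\cD R=\omega_w'\,(F-p)+\big(\omega_w-(X-p)\,\omega_w'\big)+\Xi\,\omega_w''+\omega_w'\,\dot N,
\]
where the functions are evaluated at $X-p$, and $\Xi_s=\varsigma_s^2/(2n)$ for SA while $\Xi_s=\dot X_s^2$ for KSA.

The sum of the first three terms is at least $k_s$ when $|X_s-p|\geq w$, and at least $-1+\Xi_s/w$ otherwise. In all cases it is at least $k_s-2\cdot\mathbf 1\{\Xi_s<2w\}$. Since $G\geq0$ and $R_0\geq0$,
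\[
R_t\geq\int_0^tG(t,s)k_s\,ds-2\int_0^tG(t,s)\mathbf 1\{\Xi_s<2w\}\,ds+\int_0^tG(t,s)\,\omega_w'\,dN_s-G(t,0)|\dot X_0|,
\]
the last term being absent for SA. By \eqref{eq:sigma} and its analogue for SA, the last two terms are sub-Gaussian with variance proxy at most $\sigma_t^2/n\leq1/n$. Outside a negligible event, each is at most $\rho/4$ in absolute value. Also $|X_t-p|\geq R_t-w$ and $w\leq\rho/4$.

It remains to bound the second term by $\rho/4$. For SA it vanishes, since $\Xi_s\geq\theta/(2n)\geq2w$. For KSA, put $v:=\sqrt{2w}$ and apply It\^o's formula to $\omega_v(\dot X)$ on a unit interval $[j,j+1]$ with $j\leq t_*$:
\[
\frac\theta{2nv}\int_j^{j+1}\mathbf 1\{|\dot X_s|<v\}\,ds\leq\omega_v(\dot X_{j+1})+\int_j^{j+1}|F_s-X_s-\tilde\gamma_s\dot X_s|\,ds+\Big|\int_j^{j+1}\omega_v'(\dot X_s)\,dN_s\Big|.
\]
By Lemma \ref{lem:crude} and the exponential martingale inequality, outside a negligible event the right-hand side is at most $\theta^{-C}$ for all integers $j\leq t_*$. The exponential decay of $G$ then gives
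\[
2\int_0^tG(t,s)\mathbf 1\{\Xi_s<2w\}\,ds\leq\theta^{-C}\sqrt w.
\]
The constant $C$ does not depend on $A_0$. We fix $A_0$ so large that $\theta^{-C}\sqrt w\leq\theta\leq\rho/4$.
\end{proof}

\subsection{The decoupled process}

Let $\hat\xi$ solve \eqref{eq:xi}, with the same noise and initial data, after deleting the term $-\nabla_xP$ from the force on $x$. The drift is still Lipschitz. In this subsection and the next, $(u,x,y,\bar y)$ denotes the components of $\hat\xi$. By \eqref{eq:U}, the forces on them are
\begin{align*}
F_u&=u-W'(u)+\alpha(|y|)\psi'(u)+\textstyle\sum_i\beta_i'(u)\big(\phi(x_i)-\beta_i(u)\big),& F_{x_i}&=\beta_i(u)\phi'(x_i),\\
F_y&=\alpha'(|y|)\big(\psi(u)-\alpha(|y|)\big)\,y/|y|,& F_{\bar y}&=-\nabla_{\bar y}P.
\end{align*}
With our constants, the sum in $F_u$ is at most $16\eta^2/\ell=\ell/100$ in absolute value, and
\begin{equation}\label{eq:forces}
|F_{x_i}|\leq\beta_i(u)\leq\eta,\qquad |F_y|\leq4\ell^2=\frac1{100},\qquad |F_{\bar y}|\leq\frac{4b}\rho=\rho.
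\end{equation}
The equation for $(u,x,y)$ does not involve $\bar y$. Like the initial law, it is invariant under changing the sign of any $x_i$. So for each fixed time $s$,
\begin{equation}\label{eq:sym}
\PP\big(x_{i,s}>0\text{ for all }i\big)\leq2^{-m}.
\end{equation}

\begin{proposition}\label{prop:settled}
Outside a negligible event, the following holds for all $t\leq t_*$ with $|\bar y_t|\leq64\rho$. For each $i$, either
\[
\beta_i(u_{[t]})=0\ \text{ and }\ |x_{i,t}|\leq\eta/5,\qquad\text{or}\qquad \beta_i(u_{[t]})=\eta\ \text{ and }\ |x_{i,t}|\geq4\eta/5.
\]
\end{proposition}

\begin{proof}
We work on the event where \eqref{eq:mesh} and \eqref{eq:gauss} hold, together with the conclusion of Lemma \ref{lem:ridge} at all grid times with $\sigma\leq1$, for the following $2m$ choices.
\begin{itemize}
\item[(a)] $X=u$, $p=i\ell$ and $k_s=\ell/2-\alpha(|y_s|)-\ell/100$. Indeed, $u-W'(u)$ is the $\varphi_w$-average of the nearest point among $q_0,\dots,q_m$. So it is at least $p+\ell/2$ for $u\geq p+w$, at most $p-\ell/2$ for $u\leq p-w$, and within $\ell/2$ of $p$ in between. Also $|\psi'|\leq1$.
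\item[(b)] $X=x_i$, $p=0$ and $k_s=\beta_i(u_s)\mathbf 1\{|x_{i,s}|\leq3\eta/2\}$. Indeed, $x\phi'(x)\geq0$ everywhere, and $\phi'(x)=\sign x$ for $w\leq|x|\leq3\eta/2$.
\end{itemize}
The complement of this event is negligible. The rest of the argument is deterministic.

\emph{Step 1: if $\sigma_t\leq10^{-2}$, then $\alpha(|y_t|)\leq\ell/4$ and $|x_{i,t}|\leq3\eta/2$ for all $i$.} By Lemma \ref{lem:linear}(2), $\sigma_{[t]}\leq0.04$. From \eqref{eq:duhamel}, \eqref{eq:mesh}, \eqref{eq:gauss} and \eqref{eq:forces} we get $|y_t|\leq0.08+0.01+\rho\leq1/8$ and $|x_{i,t}|\leq\eta+2\rho$.

\emph{Step 2: if $\sigma_t\leq10^{-4}$, then $|u_t-i\ell|>\ell/8$ for $1\leq i\leq m$.} We have $\sigma_{[t]}\leq10^{-2}/20$. By Lemma \ref{lem:linear}(3), Step 1 applies on an interval $[t',[t]]$ that has mass at least $9/10$ for $G([t],\cdot)$. In choice (a), $k_s\geq0.24\,\ell$ on this interval and $k_s\geq-0.01\,\ell$ elsewhere. Lemma \ref{lem:ridge} and \eqref{eq:mesh} give $|u_t-i\ell|\geq\ell/5-2\rho>\ell/8$.

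\emph{Step 3: conclusion.} Let $|\bar y_t|\leq64\rho$ and put $s:=[t]$. By \eqref{eq:mesh}, \eqref{eq:duhamel} and \eqref{eq:forces}, $|\bar y^0_s|\leq66\rho$. So \eqref{eq:gauss} gives $\sigma_s\leq132\rho\leq10^{-4}/20$. By Lemma \ref{lem:linear}(3), Steps 1 and 2 apply on an interval $[t',s]$ that has mass at least $9/10$ for $G(s,\cdot)$. Since $u$ is continuous, Step 2 shows that each $\beta_i(u)$ is constant on this interval, with value $0$ or $\eta$.

If the value is $0$, then \eqref{eq:duhamel}, \eqref{eq:gauss} and \eqref{eq:forces} give $|x_{i,s}|\leq\rho+\eta/10$. If the value is $\eta$, then in choice (b) we have $k=\eta$ on the interval by Step 1, and $k\geq0$ elsewhere. Lemma \ref{lem:ridge} gives $|x_{i,s}|\geq9\eta/10-\rho$. We pass from $s$ to $t$ by \eqref{eq:mesh}, using $2\rho\leq\eta/10$.
\end{proof}

\subsection{Wrapping up the proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
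We work outside the negligible event of Proposition \ref{prop:settled}. By \eqref{eq:P}, $\nabla_xP$ vanishes unless $|\bar y|<64\rho$ and $\eta/4\leq|x_i|\leq3\eta/4$ for some $i$. The proposition excludes this along $\hat\xi$. So $\hat\xi$ solves the integral form of \eqref{eq:xi} on $[0,t_*]$, and Gronwall's lemma shows that $\xi=\hat\xi$ on this interval.

Suppose that $U\leq U_{min}+ad$ at the point $\xi_t$, for some $t\leq t_*$. If $a\leq b/100$, then \eqref{eq:regular} and \eqref{eq:Ulow} give
\[
\tfrac12|\bar y_t|^2+P(x_t,\bar y_t)<b.
\]
Hence $|\bar y_t|\leq\rho$, and both factors in \eqref{eq:P} that involve $\bar y$ equal $1$. Since $P<b$, we must have
\[
x_{i,t}>-3\eta/4\ \text{ for all }i,\qquad x_{m,t}>\eta/4.
\]
By Proposition \ref{prop:settled}, the second inequality forces $\beta_m(u_{[t]})=\eta$. Then $\beta_i(u_{[t]})=\eta$ for all $i$, and so $|x_{i,t}|\geq4\eta/5$ for all $i$. The first inequality now gives $x_{i,t}\geq4\eta/5$. By \eqref{eq:mesh}, all the $x_i$ are positive at the grid time $[t]$.

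By \eqref{eq:sym} and $m\geq a_0d-1$, the event that this happens at some grid time is negligible. The probability in the theorem is therefore at most
\[
(t_*/\theta)^Ce^{-d/C}\leq e^{2Cad-d/C},
\]
which is at most $e^{-ad}$ for a small enough absolute constant $a$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bits}]
Solve \eqref{eq:SA} or \eqref{eq:KSA} for each schedule of the family, with the same initial data and Brownian motion as the adaptive run. Consider the event that the adaptive schedule equals a given member of the family on $[0,e^{ad}]$. On this event the two noise terms agree almost surely, by the locality of the It\^o integral, and then the two solutions agree by Gronwall's lemma. So if the adaptive run reaches the level $U_{min}+ad$, one of at most $2^K$ runs with an admissible schedule does too. Theorem \ref{thm:lower} and a union bound finish the proof.
\end{proof}

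\end{document}
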